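# Minimax Rates for Semi-dual Adversarial Neural Optimal Transport Solvers without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial solvers for the semi-dual optimal transport (OT) problem train one network for the dual potential and another for the transport map. Tarasov et al. (2025) bounded their generalization error when the optimal potential is strongly convex, which forces the OT map to be Lipschitz. We remove this assumption and determine what its removal costs. Suppose that the source density is bounded above and below on a convex body in $\mathbb R^D$, and that the target is any compactly supported distribution. With $n$ samples and explicit network classes, the solver has squared $L^2$ error $O(n^{-1/D})$ for $D\ge3$ and $O(n^{-1/2}\log^{3/2}n)$ for $D=2$. We also prove that every estimator has worst-case error at least $c\,n^{-1/D}(\log n)^{-3}$. This identifies, up to logarithms, the minimax rate for possibly discontinuous OT maps in every dimension $D\ge 2$.

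## 1 Introduction

Many neural OT methods recover a transport map from a saddle-point problem (Makkuva et al., 2020; Rout et al., 2022). Tarasov et al. (2025, Theorem 4.9 and Corollary 4.10) gave a statistical analysis of these methods for the quadratic cost. If the optimal potential is $\beta$-strongly convex, then for each $\varepsilon>0$ suitable networks achieve squared error $\varepsilon+O(N^{-1/2})+O(M^{-1/2})$, where $N,M$ are the sample sizes.

That result leaves three matters open. The hidden constants depend on $\varepsilon$ in an unspecified way, so no rate follows. Strong convexity excludes discontinuous maps, and Appendix B of that paper suggests that the assumption cannot be dropped. Finally, there is no lower bound. For discontinuous maps the optimal rate has remained open even for non-neural estimators (Cazelles et al., 2026).

**Contributions.** *First*, we decompose the error of the solver without any convexity assumption on the potentials (Theorem 4.1). *Second*, we prove a fast bound on the estimation error that depends neither on the target nor on the size of the networks (Theorem 4.2). *Third*, we give approximation rates for explicit networks (Theorem 4.3). Together these yield the rate $n^{-1/D}$ (Theorem 4.4). *Finally*, we show that no estimator has a better exponent (Theorem 4.6).

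**Notations.** Throughout, $D\ge2$. The sets $\mathcal X,\mathcal Y$ are compact and convex, they lie in the closed ball $B_R\subset\mathbb R^D$ with $R\ge1$, and $\mathcal X$ has nonempty interior. Put $\mathcal Z=B_{2R}$. We write $\mu(g)=\int g\,d\mu$ and identify an absolutely continuous measure with its density. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the volume of a set. Unless stated otherwise, $c,C>0$ depend only on $D$, $R$ and the density bounds $\lambda,\Lambda$ below. For $n\ge2$, set
$$
r_n=n^{-2/D}\quad(D\ge3),\qquad r_n=n^{-1}\log^3n\quad(D=2).
$$

## 2 Background and object of study

**Semi-dual OT problem.** Let $p$ be a probability density on $\mathcal X$ and $q$ any probability measure on $\mathcal Y$. For $\varphi\in\mathcal C(\mathcal Y)$, define
$$
\overline\varphi(x)=\max_{y\in\mathcal Y}\{\langle x,y\rangle-\varphi(y)\},\qquad \mathcal L(\varphi)=p(\overline\varphi)+q(\varphi),
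$$
$$
\Gamma_\varphi(x,y)=\overline\varphi(x)+\varphi(y)-\langle x,y\rangle\ge0 .
$$
By duality and Brenier's theorem (Villani, 2009), $\mathcal L$ has a minimizer $\varphi^*$. The quadratic OT map is $T^*=\nabla u$ almost everywhere, where $u=\overline{\varphi^*}$. We fix a Borel version $T^*:\mathcal X\to\mathcal Y$ with $\Gamma_{\varphi^*}(x,T^*(x))=0$ for every $x$.

**Minimax OT solvers.** Let $\hat p,\hat q$ be the empirical measures of independent i.i.d. samples of sizes $N,M$, and let $n=\min(N,M)\ge2$. Given a class $\mathcal F\subset\mathcal C(\mathcal Y)$ and a class $\mathcal T$ of Borel maps into $\mathcal Y$, the solver works with
$$
\widehat{\mathcal L}(\varphi,T)=\int\big[\langle x,T(x)\rangle-\varphi(T(x))\big]\,d\hat p(x)+\hat q(\varphi).
$$
The population version is denoted $\mathcal L(\varphi,T)$. We allow an optimization error $\kappa\ge0$. The output is any pair $(\hat\varphi,\hat T)\in\mathcal F\times\mathcal T$, measurable in the data, such that
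$$
\sup_{T\in\mathcal T}\widehat{\mathcal L}(\hat\varphi,T)\le\inf_{\varphi\in\mathcal F}\sup_{T\in\mathcal T}\widehat{\mathcal L}(\varphi,T)+\kappa,
\qquad
\widehat{\mathcal L}(\hat\varphi,\hat T)\ge\sup_{T\in\mathcal T}\widehat{\mathcal L}(\hat\varphi,T)-\kappa. \tag{1}
$$

**Object of study.** We bound $\mathbb E\|\hat T-T^*\|^2_{L^2(p)}$ under the assumption
$$
0<\lambda\le p(x)\le\Lambda\quad\text{for all }x\in\mathcal X. \tag{A}
$$
The target may be atomic, singular, or supported on a disconnected set.

## 3 Related Works

**Minimax semi-dual OT.** Makkuva et al. (2020) and Rout et al. (2022) control the map error by duality gaps under strong convexity. Tarasov et al. (2025) turn such bounds into statistical guarantees, and we adopt their division into inner and outer errors. Selitskiy & Millard (2026) study the stability of the saddle-point formulation.

**Regular OT maps.** For maps with a smooth and strongly convex potential, the benchmark squared error is $n^{-2/D}$, up to logarithms (Hütter & Rigollet, 2021; Manole et al., 2024; Balakrishnan & Manole, 2025). Kim et al. (2026) analyze a neural regression estimator in this setting.

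**Irregular OT maps: upper bounds.** The closest work is Cazelles et al. (2026). Assuming only $p\le\Lambda$, their Theorem 3.7 gives $L^1$ error of order $n^{-1/(4D)}$ for $D\ge3$. They note that the exponent can be improved, and ask for matching lower bounds.

The sharp $W_1^{1/4}$ stability of Mérigot (2026) yields squared error $n^{-1/(2D)}$ for a known source and $D\ge3$. The sharp $W_2^{1/3}$ stability for uniform or log-concave sources (OpenAI, 2026; Letrouit & Manole, 2026) yields $n^{-2/(3D)}$ for $D\ge5$.

One can do better by combining a dual error bound like Mérigot's with the entropy of convex functions, as used by Chizat et al. (2020). For exact semi-dual minimizers this gives $n^{-1/\max(D,4)}$, with a logarithm at $D=4$. So for $D\ge4$ the exponent of our upper bound is within reach of known tools. The new parts of the upper bound are the exponents for $D=2,3$, the absence of the logarithm at $D=4$, and the treatment of a separately trained map network of arbitrary size.

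**Irregular OT maps: lower bounds.** Under (A), the lower bounds for the squared error that we know of are $n^{-2/D}$, from the regular case, and $n^{-1/2}$, from the semi-discrete case (Pooladian et al., 2023). Balakrishnan (2026) uses discontinuous maps to separate the estimation of the OT map from that of an arbitrary transport map. Theorem 4.6 improves on $\max(n^{-2/D},n^{-1/2})$ by a power of $n$ for every $D\ge3$.

**Techniques.** Lemma A.1 is an elementary form of the error bounds of Mérigot (2026) and Cazelles et al. (2026). Lemma A.2 is the approximation argument of Dudley (1974). The exponential inequality behind Lemma A.3 goes back to Bobkov & Ledoux (2000) and Cordero-Erausquelin (2017). Related variance inequalities were applied to OT globally by Delalande & Mérigot (2023), and on cubes by Letrouit & Mérigot (2024). Here they are applied at every scale, on cells adapted to the unknown potential, and then chained.

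The lower bound uses moment matching (Lepski et al., 1999; Cai & Low, 2011). Niles-Weed & Rigollet (2022) applied that method to the OT cost.

## 4 Theoretical Results

We reduce the generalization error to four terms (§4.1), bound them (§4.2), combine the bounds (§4.3), and establish optimality (§4.4). All proofs are in Appendix A.

### 4.1 Error decomposition

Let $\mathcal U$ be the set of convex $R$-Lipschitz functions on $\mathcal Z$ that vanish at $0$. Additive constants play no role below, so we regard every $\overline\varphi$ as an element of $\mathcal U$. For $v,f\in\mathcal U$, put
$$
v^\dagger(y)=\max_{z\in\mathcal Z}\{\langle z,y\rangle-v(z)\},\qquad G_v(x,y)=v(x)+v^\dagger(y)-\langle x,y\rangle\ge0,
$$
$$
\Delta_{f,v}(x)=\min_{y\in\mathcal Y}\{G_f(x,y)+G_v(x,y)\}.
$$
Let $J(v)=p(v)+q(v^\dagger)$, and let $\hat J$ be its empirical version. Since $T^*_\#p=q$ and $G_u(x,T^*(x))=0$, we have $J(u)=\mathcal L(\varphi^*)$ and
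$$
e(v):=J(v)-J(u)=\int G_v(x,T^*(x))\,dp(x)\ge0. \tag{2}
$$
We call $T:\mathcal Z\to\mathcal Y$ a *gradient map* if it is a Borel selection of the subdifferential of some $f\in\mathcal U$.

**Approximation error.** Define
$$
\mathcal E^A_{Out}=\inf_{\varphi\in\mathcal F}\mathcal L(\varphi)-\mathcal L(\varphi^*),\qquad
\mathcal E^A_{In}=\sup_{\varphi\in\mathcal F}\inf_{T\in\mathcal T}\sup_{x\in\mathcal X}\Gamma_\varphi(x,T(x)).
$$

**Estimation error.** As is usual for fast rates, we compare each population quantity with twice its empirical version:
$$
\mathcal E^E_{Out}=\mathbb E\sup_{v\in\mathcal U}\big\{e(v)-2(\hat J(v)-\hat J(u))\big\},\qquad
\mathcal E^E_{In}=\mathbb E\sup_{f,v\in\mathcal U}\big\{p(\Delta_{f,v})-2\hat p(\Delta_{f,v})\big\}.
$$

**Theorem 4.1 (Error decomposition).** *Let $p\le\Lambda$, let $\mathcal F\subset\mathcal C(\mathcal Y)$ be arbitrary, and let $\mathcal T$ consist of gradient maps. Put*
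$$
\mathcal E=\mathcal E^E_{In}+\mathcal E^E_{Out}+4\mathcal E^A_{In}+2\mathcal E^A_{Out}+4\kappa .
$$
*Then $\mathbb E\|\hat T-T^*\|^2_{L^2(p)}\le C\sqrt{\mathcal E}$.*

*If, in addition, every $\varphi\in\mathcal F$ is $\beta$-strongly convex and every $T\in\mathcal T$ is $L$-Lipschitz with $L\ge\max(2,1/\beta)$, then the error is at most $6L\mathcal E$.*

### 4.2 Bounds on the Approximation and Estimation Errors

**Theorem 4.2 (Estimation error).** *Under (A), for every probability measure $q$ on $\mathcal Y$,*
$$
\mathcal E^E_{In}+\mathcal E^E_{Out}\le Cr_n .
$$

The proof rests on the following observation. However irregular $u$ is, the set $\mathcal X$ splits into $O(t^{-D/2})$ convex cells on which $u$ is within $t$ of an affine function. On these cells a Poincaré-type inequality holds with constant $O(t)$, whatever their shape.

We now specify the networks. For $K\ge2$ and $\beta\ge0$, put $\tau=K^{-2/D}/\log K$ and
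$$
\mathcal F_{K,\beta}=\Big\{y\mapsto\tfrac\beta2|y|^2+\max_{k\le K}(\langle a_k,y\rangle-b_k):\ a_k\in\mathbb R^D,\ b_k\in\mathbb R\Big\},
$$
$$
\mathcal T_K=\Big\{x\mapsto\frac{\sum_{k\le K}y_k\,e^{(\langle y_k,x\rangle-b_k)/\tau}}{\sum_{k\le K}e^{(\langle y_k,x\rangle-b_k)/\tau}}:\ y_k\in\mathcal Y,\ b_k\in\mathbb R\Big\}.
$$
A maximum of affine functions is an input convex ReLU network (Chen et al., 2019). An element of $\mathcal T_K$ is a network with one softmax layer. It takes values in $\mathcal Y$ and is the gradient of a log-sum-exp function, so it is a gradient map.

**Theorem 4.3 (Approximation error).** *For any density $p$ and any $q$, the classes $\mathcal F_{K,0},\mathcal T_K$ satisfy*
$$
\mathcal E^A_{In}+\mathcal E^A_{Out}\le CK^{-2/D}.
$$
*Suppose that $\varphi^*$ is $\beta$-strongly convex with $\beta>0$. Then the same bound holds, with a constant $C_\beta$, for $\mathcal F_{K,\beta}$ and the subclass $\mathcal T_{K,\beta}\subset\mathcal T_K$ of maps that are $(C_\beta\log K)$-Lipschitz on $\mathcal Z$.*

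### 4.3 Bound on the Generalization Error

**Theorem 4.4 (Bound on the generalization error).** *Assume (A), and let $q$ be any probability measure on $\mathcal Y$.*

*(a) For any $\mathcal F\subset\mathcal C(\mathcal Y)$ and any class $\mathcal T$ of gradient maps,*
$$
\mathbb E\|\hat T-T^*\|^2_{L^2(p)}\le C\big(r_n+\mathcal E^A_{In}+\mathcal E^A_{Out}+\kappa\big)^{1/2}.
$$

*(b) For $\mathcal F_{K,0},\mathcal T_K$ with any $K\ge n$, and $\kappa\le r_n$,*
$$
\mathbb E\|\hat T-T^*\|^2_{L^2(p)}\le C\begin{cases}n^{-1/D},&D\ge3,\\ n^{-1/2}\log^{3/2}n,&D=2.\end{cases}
$$

*(c) If $\varphi^*$ is $\beta$-strongly convex, then $\mathcal F_{n,\beta},\mathcal T_{n,\beta}$ with $\kappa\le r_n$ give error at most $C_\beta\,r_n\log n$.*

Part (c) shows that, under (A) and the hypothesis of Tarasov et al., the solver reaches the regular-case benchmark up to logarithms. A guarantee of the form that they proved needs neither strong convexity nor (A).

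**Proposition 4.5.** *For every density $p$ on $\mathcal X$ and every $\varepsilon>0$, there are network classes with bounded weights such that, for all $q$,*
$$
\mathbb E\|\hat T-T^*\|^2_{L^2(p)}\le\varepsilon+C_{p,\varepsilon}\big(N^{-1/2}+M^{-1/2}+\kappa\big).
$$

### 4.4 Lower Bound on the Generalization Error

**Theorem 4.6 (Minimax lower bound).** *Let $\mathcal X=[-\frac12,\frac12]\times[0,1]^{D-1}$, $\mathcal Y=[-2,2]^D$ and $0<\lambda<1<\Lambda$. For all sufficiently large $n=\min(N,M)$,*
$$
\inf_{\hat T}\ \sup_{p,q}\ \mathbb E\|\hat T-T^*\|^2_{L^2(p)}\ \ge\ \frac{c\,n^{-1/D}}{(\log n)^3}.
$$
*The infimum is over all estimators. The supremum is over all $p$ satisfying (A) and all $q$ on $\mathcal Y$. The bound persists if $q$ must have a density, and if the distribution with the larger sample is known exactly.*

In the hard examples, $T^*$ jumps across a surface near $\{x_1=0\}$. We perturb one of the distributions in small blocks of side about $n^{-1/D}$, using one parameter $\theta_B$ per block. The distribution is affine in these parameters, but the displacement of the jump surface is governed by a weighted average of their positive parts $(\theta_B)_+$. The samples cannot determine this average accurately, and misplacing the surface incurs a loss proportional to the displacement.

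## 5 Discussion

Adversarial semi-dual solvers do not need strong convexity. Dropping it changes the optimal squared error from $n^{-2/D}$ to $n^{-1/D}$, up to logarithms, and the solver attains both rates with suitable classes. Since (A) implies the assumptions of Cazelles et al. (2026), Theorem 4.6 is also a lower bound for their setting.

*Limitations.* A logarithmic gap remains between the upper and lower bounds. The sharp rate is proved for gradient maps and does not cover unconstrained multilayer perceptrons. The hard source densities are uniformly close to $1$ but discontinuous, so faster rates for smooth sources are not excluded. We do not analyze the training algorithm that produces (1), and we report no experiments.

## A Proofs

We prove Theorem 4.1 in §A.1, Theorem 4.2 in §A.2, Theorem 4.3 in §A.3, Theorem 4.4 and Proposition 4.5 in §A.4, and Theorem 4.6 in §A.5. Three auxiliary lemmas are used repeatedly.

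**Lemma A.1.** *For $v\in\mathcal U$ and $0<s\le R$, there is $\omega_{v,s}:\mathcal X\to[0,2DR]$ with $\int_{\mathcal X}\omega_{v,s}\,dx\le Cs$ such that*
$$
|y-\nabla v(x)|\le\frac Ds\,G_v(x,y)+\omega_{v,s}(x)
$$
*for all $y$ and all $x\in\mathcal X$ at which $v$ is differentiable.*

*Proof.* Let $d_j(x)=(v(x+se_j)-v(x))/s$, so that $|d_j|\le R$. Taking $z=x\pm se_j$ in the definition of $v^\dagger$ gives
$$
d_j(x-se_j)-G_v(x,y)/s\le y_j\le d_j(x)+G_v(x,y)/s .
$$
By convexity, $d_j(x-se_j)\le\partial_jv(x)\le d_j(x)$. Hence the claimed inequality holds with
$$
\omega_{v,s}(x)=\sum_j\,[d_j(x)-d_j(x-se_j)].
$$
On a chord of $\mathcal X$ parallel to $e_j$, the integral of the $j$th summand is the difference of two integrals of $d_j$ over intervals of length $s$. It is therefore at most $2Rs$. Fubini's theorem finishes the proof. ∎

**Lemma A.2.** *Let $f$ be convex on a convex subset of $B_{R'}$, with a subgradient selection $S$ satisfying $|S|\le R'$. For every $K\ge1$ there are points $x_1,\dots,x_K$ whose tangent functions $\ell_k(x)=f(x_k)+\langle S(x_k),x-x_k\rangle$ satisfy*
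$$
0\le f-\max_k\ell_k\le C(D,R')\,K^{-2/D}.
$$

*Proof.* Divide $B_{2R'}$ into at most $K$ sets of diameter at most $CK^{-1/D}$. From each set that meets the range of $x\mapsto x+S(x)$, choose one point $x_k+S(x_k)$. Repeat points if fewer than $K$ are chosen. If $x+S(x)$ lies in the $k$th set, then
$$
0\le f(x)-\ell_k(x)\le\langle S(x)-S(x_k),x-x_k\rangle\le\tfrac14|x+S(x)-x_k-S(x_k)|^2 .\qquad∎
$$

Put $\rho(s)=\min(s^2,|s|)$.

**Lemma A.3.** *Let $f\in\mathcal U$ have a Borel subgradient selection $S:\mathcal X\to B_R$. Let $Q\subset\mathcal X$ be compact and convex with $|Q|>0$. Suppose that $0\le f-\ell\le t$ on $Q$, where $\ell$ is affine and $t>0$. Let $\mu$ be the probability measure on $Q$ with density proportional to $e^{-(f-\ell)/t}$. Then for every $v\in\mathcal U$, with $w=v-f$,*
$$
\int_Q\rho\Big(\frac{w-\mu(w)}t\Big)dx\le\frac{6e^2}{t}\int_QG_v(x,S(x))\,dx .
$$

*Proof.* Put $U=(f-\ell)/t$, $W=(w-\mu(w))/t$, $\gamma(z)=G_v(z,S(z))/t$ and $a=\mu(\gamma)$. Let $s\in(0,1)$, $x,x'\in Q$ and $z=(1-s)x+sx'$. We have
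$$
f(x)\ge f(z)+\langle S(z),x-z\rangle,\qquad v(x')\ge v(z)+\langle S(z),x'-z\rangle-t\gamma(z).
$$
Averaging with weights $1-s$ and $s$ cancels the linear terms, so
$$
(1-s)U(x)+s(U+W)(x')\ge U(z)+s(W-\gamma)(z).
$$

The Prékopa–Leindler inequality states that $\int F\ge(\int F_0)^{1-s}(\int F_1)^s$ for nonnegative measurable functions satisfying $F((1-s)x+sx')\ge F_0(x)^{1-s}F_1(x')^s$. Apply it to
$$
F_0=e^{-U}1_Q,\qquad F_1=e^{-U-W}1_Q,\qquad F=e^{-U-s(W-\gamma)}1_Q .
$$
This gives $\mu(e^{s(\gamma-W)})\ge\mu(e^{-W})^s$. Take logarithms, divide by $s$, and let $s\to0$. Since $\mu(W)=0$, we obtain
$$
\mu(e^{-W})\le e^a .
$$

If $a\le1$, the inequality $e^{-s}-1+s\ge\rho(s)/3$, valid for all real $s$, gives $\mu(\rho(W))\le3(e^a-1)\le6a$. If $a>1$, Jensen's inequality gives
$$
\mu(\rho(W))\le\mu(|W|)=2\mu(W_-)\le2\log\mu(e^{W_-})\le2\log(1+e^a)\le4a .
$$
Finally, the density of $\mu$ lies between $e^{-1}/|Q|$ and $e/|Q|$. ∎

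### A.1 Proof of Theorem 4.1

Let $v=\overline{\hat\varphi}$, and let $\hat T$ be a subgradient selection of $f\in\mathcal U$. Write $\delta=\mathcal E^A_{In}$ and $\widehat{\mathcal L}(\varphi)=\hat p(\overline\varphi)+\hat q(\varphi)$. Since $\widehat{\mathcal L}(\varphi)-\widehat{\mathcal L}(\varphi,T)=\hat p(\Gamma_\varphi(\cdot,T))$, every $\varphi\in\mathcal F$ satisfies
$$
\widehat{\mathcal L}(\varphi)-\delta\le\sup_{T\in\mathcal T}\widehat{\mathcal L}(\varphi,T)\le\widehat{\mathcal L}(\varphi).
$$
On $\mathcal Y$ we have $v^\dagger\le\hat\varphi$, hence $G_v\le\Gamma_{\hat\varphi}$. Also $G_f(x,\hat T(x))=0$. Therefore (1) implies, for every fixed $\varphi_0\in\mathcal F$,
$$
\hat p(\Delta_{f,v})\le\hat p(\Gamma_{\hat\varphi}(\cdot,\hat T))\le\delta+\kappa,\qquad
\hat J(v)\le\widehat{\mathcal L}(\hat\varphi)\le\widehat{\mathcal L}(\varphi_0)+\delta+\kappa .
$$
Moreover, $\mathbb E[\widehat{\mathcal L}(\varphi_0)-\hat J(u)]=\mathcal L(\varphi_0)-\mathcal L(\varphi^*)$. Using the definitions of the estimation errors and optimizing over $\varphi_0$, we get
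$$
\mathbb E\big[p(\Delta_{f,v})+e(v)\big]\le\mathcal E. \tag{3}
$$

For almost every $x$ we have $\hat T(x)=\nabla f(x)$. If $y$ attains the minimum in $\Delta_{f,v}(x)$, then
$$
|\hat T(x)-T^*(x)|\le|\nabla f(x)-y|+|y-\nabla v(x)|+|\nabla v(x)-T^*(x)|. \tag{4}
$$
Apply Lemma A.1 to all three terms. By (2) and (3),
$$
\mathbb E\|\hat T-T^*\|_{L^1(p)}\le D\mathcal E/s+Cs\qquad(0<s\le R).
$$
Since $|\hat T-T^*|\le2R$, the first claim is trivial if $\mathcal E>R^2$. Otherwise it follows by optimizing over $s$.

For the second claim, the conjugate of a $\beta$-strongly convex function has a $(1/\beta)$-Lipschitz gradient. Thus $\nabla v$ and $\nabla f$ are both $L$-Lipschitz. For $x\in\mathcal X$ and $y\in\mathcal Y$, the point $z=x+(y-\nabla v(x))/L$ lies in $\mathcal Z$. Using it in the definition of $v^\dagger(y)$ gives
$$
G_v(x,y)\ge|y-\nabla v(x)|^2/(2L).
$$
The same holds for $f$. Squaring (4) and using (3) gives the bound $6L\mathcal E$. ∎

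### A.2 Proof of Theorem 4.2

We first prove a chaining bound for classes that are well approximated by piecewise constant functions.

**Lemma A.4.** *Let $(A,d)$ be a metric space, $e:A\to[0,\infty)$ a continuous function, and $B\ge1$. Let $(g_a)_{a\in A}$ be Borel functions on $\mathcal X$ with*
$$
|g_a|\le B,\qquad\|g_a-g_{a'}\|_\infty\le d(a,a'),\qquad\operatorname{Var}_p(g_a)\le Be(a).
$$
*Suppose that for each $t\in(0,1]$ the following hold.*

1. *The space $A$ has a $t$-net with at most $\exp(Bt^{-D/2})$ elements.*
2. *There is a partition of $\mathcal X$ into at most $Bt^{-D/2}$ Borel sets, and there are functions $c_{a,t}$ constant on each of these sets, such that*
$$
\|c_{a,t}-c_{a',t}\|_\infty\le d(a,a'),\qquad p\big(\min\{t,|g_a-c_{a,t}|\}^2\big)\le Bt\,e(a).
$$

*Then the empirical measure $\hat p$ of $N$ samples satisfies*
$$
\mathbb E\sup_{a\in A}\big\{|(\hat p-p)(g_a)|-e(a)/4\big\}\le C(B,D)\,r_N .
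$$

*Proof.* Constants in this proof depend on $B$ and $D$. Bounded $N$ is absorbed in the constant, so assume that $r:=r_N\le1/2$. Put $t_j=2^{-j}$, and choose $j_*$ with $r\le t_{j_*}<2r$.

*Approximants.* Let $\pi_0a$ be a constant in $\sqrt r\,\mathbb Z$ within $\sqrt r$ of $p(g_a)$.

For $1\le j\le j_*$, put $t=t_j$ and choose a net point $a'$ within $t$ of $a$. The values of $c_{a,t}-c_{a',t}$ lie in $[-t,t]$. Round them toward zero to multiples of $\sqrt{tr}$ and add back $c_{a',t}$. The resulting function $c$ satisfies $|c-c_{a,t}|\le\sqrt{tr}$. Define $\pi_ja(x)$ as the point of the interval $[g_{a'}(x)-t,\,g_{a'}(x)+t]$ nearest to $c(x)$.

This interval contains $g_a(x)$, so $|g_a-\pi_ja|\le\min\{2t,|g_a-c|\}$. Hence, for $0\le j\le j_*$,
$$
\|g_a-\pi_ja\|_\infty\le Ct_j,\qquad p\big((g_a-\pi_ja)^2\big)\le Ct_j\,(e(a)+r). \tag{5}
$$
Given $a'$, there are at most $1+2\sqrt{t/r}$ choices for $c$ on each cell. So, as $a$ varies, the increment $\xi_j=\pi_ja-\pi_{j-1}a$ ranges over at most $e^{H_j}$ functions, where
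$$
H_j=Ct_j^{-D/2}\log(2t_j/r)\ge j+1 .
$$

*Chaining.* Fix $z\ge0$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-z}$ all increments at all levels satisfy
$$
|(\hat p-p)(\xi_j)|\le C\sqrt{\frac{p(\xi_j^2)(H_j+z)}N}+C\|\xi_j\|_\infty\frac{H_j+z}N .
$$
Put $\Sigma=\sum_{j=1}^{j_*}\sqrt{t_j(H_j+z)/N}$. Since $\pi_0a$ is constant, summing over $j$ and using (5) gives, for all $a$,
$$
|(\hat p-p)(g_a)|\le C\big(\Sigma\sqrt{e(a)+r}+\Sigma^2+r\big)\le e(a)/4+C(\Sigma^2+r).
$$

If $D\ge3$, the sum $\sum_j\sqrt{t_jH_j/N}$ is at most a constant times its last term. It is thus at most $Cr^{(2-D)/4}N^{-1/2}=C\sqrt r$. If $D=2$, it is at most $CN^{-1/2}\log^{3/2}N=C\sqrt r$. In both cases $\Sigma^2\le C(r+z/N)$. Integrating the tail bound over $z$ proves the lemma. ∎

*Proof of Theorem 4.2.* Give $\mathcal U$ the metric $4\|v-v'\|_\infty$, and give $\mathcal U^2$ the corresponding maximum metric. By Bronshtein (1976), uniformly bounded and uniformly Lipschitz convex functions on a convex body in $\mathbb R^D$ have sup-norm entropy $O(t^{-D/2})$. This is condition 1 for both spaces.

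Write $\gamma_v(x)=G_v(x,T^*(x))$, so that $p(\gamma_v)=e(v)$. We apply Lemma A.4 to three families. All three are uniformly bounded. They are also $1$-Lipschitz in the index, because conjugation does not increase sup-norm distances.

*First family: $w_v=v-u$, with $e(v)$ as in (2).* Apply Lemma A.2 to $u$ on $\mathcal X$ with accuracy $t$, and discard repeated affine functions. We obtain at most $Ct^{-D/2}$ convex cells
$$
Q_k=\{x\in\mathcal X:\ \ell_k(x)=\max_i\ell_i(x)\}.
$$
They overlap in null sets, and $0\le u-\ell_k\le t$ on $Q_k$. Assign the overlaps arbitrarily to get a partition.

On each cell of positive volume set $c_{v,t}=\mu_k(w_v)$, where $\mu_k$ is the measure of Lemma A.3 for $f=u$. This measure does not depend on $v$. On null cells set $c_{v,t}=0$. Since $\min\{t,|s|\}^2\le t^2\rho(s/t)$, Lemma A.3 and (A) give
$$
p\big(\min\{t,|w_v-c_{v,t}|\}^2\big)\le6e^2\Lambda t\int_{\mathcal X}\gamma_v\,dx\le Ct\,e(v). \tag{6}
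$$
This is condition 2.

For the variance, use Lemma A.3 with $Q=\mathcal X$ and $t=4R^2$. This $t$ bounds the oscillations of both $u$ and $w_v$ on $\mathcal X$, so $\operatorname{Var}_p(w_v)\le Ce(v)$.

*Second family: $g_v=(v^\dagger-u^\dagger)\circ T^*=\gamma_v-w_v$, with the same $e(v)$.* Use the functions $-c_{v,t}$. We have
$$
\min\{t,|g_v+c_{v,t}|\}^2\le2t\gamma_v+2\min\{t,|w_v-c_{v,t}|\}^2,
$$
so condition 2 follows from (6). The variance bound follows from that for $w_v$ and from $0\le\gamma_v\le C$.

*Third family: $\Delta_{f,v}$, with $e(f,v)=p(\Delta_{f,v})$.* Take the piecewise constant functions to be zero. The remaining hypotheses follow from $0\le\Delta_{f,v}\le C$ and $\min\{t,\Delta_{f,v}\}^2\le t\Delta_{f,v}$.

To conclude, realize the target sample as the image under $T^*$ of an i.i.d. sample of size $M$ from $p$, with empirical measure $\hat p'$. Then
$$
e(v)-2(\hat J(v)-\hat J(u))=-e(v)-2(\hat p-p)(w_v)-2(\hat p'-p)(g_v).
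$$
The first two families therefore give $\mathcal E^E_{Out}\le C(r_N+r_M)\le Cr_n$. Likewise $p(\Delta)-2\hat p(\Delta)=-p(\Delta)-2(\hat p-p)(\Delta)$, so the third family gives $\mathcal E^E_{In}\le Cr_n$. ∎

### A.3 Proof of Theorem 4.3

We treat all $\beta\ge0$ together, and constants may depend on $\beta$.

*Outer error.* The point $T^*(x)$ minimizes $\varphi^*-\langle x,\cdot\rangle$ on $\mathcal Y$. Hence, for all $x\in\mathcal X$ and $y\in\mathcal Y$,
$$
\varphi^*(y)\ge\varphi^*(T^*(x))+\langle x,y-T^*(x)\rangle+\tfrac\beta2|y-T^*(x)|^2 .
$$
Let $\varphi_1(y)$ be the supremum of the right-hand side over $x\in\mathcal X$. Then $\varphi_1=\varphi^*$ on the range of $T^*$, and $T^*(x)$ still minimizes $\varphi_1-\langle x,\cdot\rangle$. It follows that $\overline{\varphi_1}=u$ on $\mathcal X$ and $\mathcal L(\varphi_1)=\mathcal L(\varphi^*)$.

The function $\varphi_1-\frac\beta2|\cdot|^2$ is a supremum of affine functions with slopes of norm at most $(1+\beta)R$. By Lemma A.2, some $\varphi\in\mathcal F_{K,\beta}$ is within $CK^{-2/D}$ of $\varphi_1$ on $\mathcal Y$. It remains to note that $|\mathcal L(\varphi)-\mathcal L(\varphi_1)|\le2\|\varphi-\varphi_1\|_\infty$.

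*Inner error.* Fix $\varphi\in\mathcal F_{K,\beta}$, and let $S(x)$ attain the maximum in $\overline\varphi(x)$. Apply Lemma A.2 to $\overline\varphi$ on $\mathcal Z$. The tangent functions are $\ell_k(x)=\langle y_k,x\rangle-\varphi(y_k)$, where $y_k=S(x_k)$.

Let $T=\sum_k\pi_ky_k\in\mathcal T_K$ have these $y_k$ and $b_k=\varphi(y_k)$, where $\pi_k(x)$ are the softmax weights. Then
$$
\sum_k\pi_k\ell_k=\tau\log\sum_ke^{\ell_k/\tau}+\tau\sum_k\pi_k\log\pi_k\ge\max_k\ell_k-\tau\log K .
$$
By convexity of $\varphi$, for $x\in\mathcal Z$,
$$
\Gamma_\varphi(x,T(x))\le\sum_k\pi_k\Gamma_\varphi(x,y_k)=\overline\varphi(x)-\sum_k\pi_k\ell_k(x)\le CK^{-2/D}. \tag{7}
$$

If $\beta>0$, then $\Gamma_\varphi(x,y)\ge\frac\beta2|y-S(x)|^2$. The Jacobian of $T$ is $\tau^{-1}$ times the covariance of the $y_k$ under the weights $\pi_k$. By (7), its norm is at most
$$
\tau^{-1}\sum_k\pi_k|y_k-S(x)|^2\le C_\beta\log K .
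$$
Thus $T\in\mathcal T_{K,\beta}$. ∎

### A.4 Proof of Theorem 4.4 and Proposition 4.5

*Proof of Theorem 4.4.* Part (a) combines Theorems 4.1 and 4.2. Part (b) follows from (a) and Theorem 4.3, because $K^{-2/D}\le Cr_n$ for $K\ge n$. Part (c) follows in the same way from the second halves of Theorems 4.1 and 4.3. ∎

*Proof of Proposition 4.5.* Lemma A.1 for $v=\overline{\hat\varphi}$ gives, almost everywhere,
$$
|\hat T-T^*|\le\frac Ds\big[\Gamma_{\hat\varphi}(\cdot,\hat T)+\Gamma_{\hat\varphi}(\cdot,T^*)\big]+2\omega_{v,s}.
$$
For any $A>0$ we have $p(\omega_{v,s})\le CAs+2DR\int_{\{p>A\}}p\,dx$. Choose $A$ and then $s$ so that $4R\,p(\omega_{v,s})\le\varepsilon/2$ for every $v$.

The two terms in brackets have $p$-integrals $\mathcal L(\hat\varphi)-\mathcal L(\hat\varphi,\hat T)$ and $\mathcal L(\hat\varphi)-\mathcal L(\varphi^*)$. Let $U=\sup_{\mathcal F\times\mathcal T}|\widehat{\mathcal L}-\mathcal L|$. By (1), the first integral is at most $\mathcal E^A_{In}+2U+\kappa$, and the second is at most $\mathcal E^A_{In}+\mathcal E^A_{Out}+2U+\kappa$.

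Take $\mathcal F_{K,0}$ and $\mathcal T_K$ with $K$ so large that the approximation errors contribute at most $\varepsilon/2$. Up to additive constants in the potentials, §A.3 uses only parameters in a bounded set independent of $q$. Restrict both classes to this set. The integrands of $\mathcal L(\varphi,T)$ are then Lipschitz in a bounded finite-dimensional parameter. Dudley's entropy integral gives $\mathbb EU\le C_K(N^{-1/2}+M^{-1/2})$. ∎

### A.5 Proof of Theorem 4.6

Let $\eta>0$ be small; it is chosen in Step 5. All constants are independent of $\eta$, $n$ and the parameter $\theta$ introduced below.

**Step 1. The distributions.** Put $h=1/(6\lceil n^{1/D}\rceil)$. Divide $\mathcal X$ into cubic *cells* $Q_z$ of side $h$, indexed by their centers $z$. Group the cells into $m=(3h)^{-D}\ge n$ cubic *blocks* of side $3h$. No block crosses $\{x_1=0\}$. Write $z_B$ for the center of a block $B$, and call $B$ *active* if it lies in $\{x_1\ge0\}$. The target will be supported on the points
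$$
y_z=z+\operatorname{sgn}(z_1)e_1 .
$$

In each active block, let $b=1$ on the cell centered at $z_B+he_2$, and let $b=-1$ on the cell centered at $z_B+h(e_1+e_2)$. Let $b=0$ elsewhere, and put $p_0=1+\eta b$.

Give each active block a parameter $\theta_B\in[-1,1]$. Set $a_{z_B}=2D\eta\theta_B$, and set $a_z=-\eta\theta_B$ for the $2D$ face neighbors $z=z_B\pm he_j$. All other $a_z$ are zero. Let $Q_z^\circ$ be the cube of side $h/2$ centered at $z$. We use one of two models:

- If $n=M$, take $p=p_0$ and $q(y_z)=p_0(Q_z)+h^Da_z$.
- If $n=N$, take $q(y_z)=p_0(Q_z)$ and $p=p_0-2^D\sum_za_z1_{Q_z^\circ}$.

In either model only a distribution with $n$ samples depends on $\theta$, and its restriction to an active block is affine in $\theta_B$. Both distributions give mass $1/m$ to every block, where the atom $y_z$ is counted in the block of $z$. The density $p$ is symmetric about the center of each cell, and
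$$
|p-1|\le C\eta,\qquad q(y_z)-p(Q_z)=h^Da_z. \tag{8}
$$
For small $\eta$, (A) holds and $p\ge1/2$.

Write $T^*(x)=y_{z^*(x)}$. We claim that
$$
\int_{\mathcal X}|z^*(x)-x|^2dx\le Ch^2. \tag{9}
$$
Up to terms depending on only one variable, $-\langle x,y_z\rangle$ equals
$$
\tfrac12|x-z|^2+|x_1|-x_1\operatorname{sgn}(z_1).
$$
So $T^*$ is optimal for this cost, which dominates $\frac12|x-z|^2$. Coupling $p$ and $q$ within each block costs at most $Ch^2$. This proves (9).

**Step 2. An explicit approximate solution.** Let $\vartheta_z=\eta\theta_B$ if $z$ is the center of an active block $B$, and let $\vartheta_z=0$ otherwise. Define the convex function
$$
\tilde u(x)=\max_z\big\{\langle x,y_z\rangle-\tfrac12|z|^2+h^2\vartheta_z\big\}.
$$
Let $\tilde z(x)$ be a maximizer, with ties broken by a fixed rule. Put $\tilde T(x)=y_{\tilde z(x)}$ and $P_z=\{x\in\mathcal X:\tilde z(x)=z\}$. Equivalently, $\tilde z(x)$ maximizes
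$$
-\tfrac12|x-z|^2+x_1\operatorname{sgn}(z_1)+h^2\vartheta_z .
$$

If $x$ is interior to a block $B$, then $\tilde z(x)\in B$. To see this, replace any center $z\notin B$ by the nearest cell center in $B$. The first term increases strictly, and the second does not decrease. The third changes only if $z$ is the center of another block. In that case the first term increases by at least $h^2>\eta h^2$.

In an inactive block, therefore, $P_z=Q_z$ up to null sets. In an active block, use the coordinates $\xi=(x-z_B)/h$ and put $\vartheta=\eta\theta_B$. We are then maximizing
$$
\sum_{j:\,\zeta_j\ne0}\big(\zeta_j\xi_j-\tfrac12\big)+\vartheta1_{\{\zeta=0\}}\qquad\text{over }\zeta\in\{-1,0,1\}^D .
$$
There are two cases, with volumes measured in the coordinates $\xi$.

- If $\vartheta\ge0$, the central cell grows to $\{\sum_j(|\xi_j|-\frac12)_+\le\vartheta\}$. It takes a slab of volume exactly $\vartheta$ from each face neighbor, and volume $O(\eta^2)$ from the other cells.
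- If $\vartheta<0$, the central cell shrinks to $\{\max_j|\xi_j|\le\frac12-|\vartheta|\}$. The released volume is shared equally among the face neighbors, each receiving $|\vartheta|+O(\eta^2)$.

No other points change their assignment. In both cases,
$$
|P_z|=h^D\big(1+a_z+O(\eta^2)\big),\qquad|P_z\triangle Q_z|\le C\eta h^D .
$$
Together with (8), this gives
$$
p(P_z)=q(y_z)+O(\eta^2h^D). \tag{10}
$$

**Step 3. Accuracy of the approximate solution.** Define $\tilde p=p\cdot q(y_z)/p(P_z)$ on $P_z$. Then $\tilde T_\#\tilde p=q$, and $|\tilde p-p|\le C\eta^2$ by (10). Each $P_z$ lies in the block of $z$, so $\tilde p-p$ integrates to zero on every block.

Put $w=u-\tilde u$ and $I=\int_{\mathcal X}G_u(x,\tilde T(x))\,dx$. Since $G_{\tilde u}(x,\tilde T(x))=0$ and $J(u)\le J(\tilde u)$, for small $\eta$ we have
$$
\frac I2\le\int G_u(x,\tilde T(x))\,d\tilde p=\tilde p(w)+q(u^\dagger-\tilde u^\dagger)\le(\tilde p-p)(w).
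$$

On each block, $0\le\tilde u-\ell\le t:=3Dh^2$ for some affine $\ell$. Apply Lemma A.3 on each block with $f=\tilde u$ and $v=u$, and let $c_B$ be the resulting mean of $w$. Using $|s|\le\sqrt{\rho(s)}+\rho(s)$ and the Cauchy–Schwarz inequality, we get
$$
(\tilde p-p)(w)\le C\eta^2\sum_B\int_B|w-c_B|\,dx\le C\eta^2\big(h\sqrt I+I\big).
$$
For small $\eta$, it follows that $I\le C\eta^4h^2$. Lemma A.1 with $s=\eta^2h$ then gives $\int_{\mathcal X}|T^*-\tilde T|\,dx\le C\eta^2h$.

Let $\sigma(x)=\operatorname{sgn}z_1^*(x)$, $\sigma_0(x)=\operatorname{sgn}x_1$ and $\Omega=\{\sigma\ne\sigma_0\}$. We have $|z-z'|\le|y_z-y_{z'}|$ for all centers, and $|T^*-\tilde T|\ge2$ almost everywhere on $\Omega$. Therefore
$$
\int_{\mathcal X}|z^*-\tilde z|\,dx+|\Omega|\le C\eta^2h. \tag{11}
$$

**Step 4. Displacement of the jump surface.** Consider the harmonic functions
$$
g_\pm(x)=\pm\cosh\big(\pi(\tfrac12\mp x_1)\big)\cos(\pi x_2).
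$$
Put $g(x)=g_{\sigma_0(x)}(x)$ and $V(x)=(\nabla g_{\sigma_0(x)})(x)$. The component $V_1$ is continuous across $\{x_1=0\}$, and the normal component of $V$ vanishes on $\partial\mathcal X$. Integrating by parts in each half of $\mathcal X$ shows that $\int_{\mathcal X}\langle V,\nabla f\rangle\,dx=0$ for every Lipschitz $f$. Taking $f=u-\frac12|x|^2-|x_1|$ gives
$$
\int\langle V,z^*-x\rangle\,dx=-\int V_1(\sigma-\sigma_0)\,dx. \tag{12}
$$

Next, $\sum_zq(y_z)g(z)=\int g_{\sigma(x)}(z^*(x))\,dp(x)$. Expand $g_{\sigma(x)}$ to first order at $x$. By (9), the remainder integrates to $O(h^2)$. Replacing $\nabla g_\sigma$ by $V$ in the first-order term costs at most $C\int_\Omega|z^*-x|\,dx$, which is $O(h^{3/2})$ by (9) and (11). Hence
$$
\sum_zq(y_z)g(z)-p(g)=\int(\sigma-\sigma_0)\frac{g_+-g_-}2\,dp+\int\langle V,z^*-x\rangle\,dp+O(h^{3/2}). \tag{13}
$$

The left-hand side of (13) is $O(h^2)$. Indeed, the symmetry of $p$ on cells gives $p(g)=\sum_zp(Q_z)g(z)+O(h^2)$. By (8), what remains is $h^D\sum_za_zg(z)$. Within each block, $\sum_z a_zg(z)$ is a combination of second differences of $g$, and so is $O(h^2)$.

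For any measurable map $T$, with the convention $\operatorname{sgn}0=1$, define
$$
\Psi(T)=\int_{\mathcal X}\big(\operatorname{sgn}T_1(x)-\sigma_0(x)\big)\Big(\frac{g_+-g_-}2-V_1\Big)dx .
$$
This functional does not depend on $\theta$. Since $|T_1^*|\ge1$, we have $|T-T^*|\ge1$ wherever the signs of $T_1$ and $T_1^*$ differ. Thus
$$
|\Psi(T)-\Psi(T^*)|\le C\|T-T^*\|^2_{L^2(p)}. \tag{14}
$$

In the first integral of (13), replacing $dp$ by $dx$ costs $O(\eta|\Omega|)=O(\eta^3h)$. In the second, write $dp=dx+(p-1)\,dx$ and use (12). We obtain
$$
\Psi(T^*)=-\int(p-1)\langle V,z^*-x\rangle\,dx+O(\eta^3h+h^{3/2}).
$$
Let $z^0(x)$ be the center of the cell containing $x$, and split
$$
z^*-x=(z^*-\tilde z)+(z^0-x)+(\tilde z-z^0).
$$
The first part contributes $O(\eta^3h)$, by (8) and (11). The second contributes $O(h^2)$, by the symmetry of $p$ on cells.

The third part vanishes on every $Q_z^\circ$ when $\eta<1/4$, so for this part we may replace $p-1$ by $\eta b$. By Step 2, in the cell of $B$ where $b=1$ it equals $-he_2$ on a slab of volume $\eta(\theta_B)_+h^D$, and is zero on the rest of the cell. In the cell where $b=-1$, it has size $O(h)$ and is supported on a set of volume $O(\eta^2h^D)$. Consequently, uniformly in $\theta$,
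$$
\Psi(T^*)=F(\theta)+O(\eta^3h+h^{3/2}),\qquad
F(\theta)=\eta^2h^{D+1}\sum_{B\text{ active}}V_2(z_B)\,(\theta_B)_+ . \tag{15}
$$
On the active half, $V_2=-\pi\cosh(\pi(\frac12-x_1))\sin(\pi x_2)$. Hence $h^D\sum_{B\text{ active}}V_2(z_B)\le-c$.

**Step 5. Two indistinguishable priors.** We use Lemma 1 of Cai & Low (2011), together with Bernstein's theorem that the best uniform approximation of $|s|$ on $[-1,1]$ by polynomials of degree $k$ has error of order $1/k$. They give, for each even $k\ge2$, probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $k$ and
$$
\int|s|\,d\nu_1-\int|s|\,d\nu_0\ge c/k .
$$
Since the means agree, the integrals of $s_+$ differ by at least $c/(2k)$. By Carathéodory's theorem, we may take both measures to be finitely supported.

Let $k=2\lceil\log n\rceil$. Under hypothesis $i\in\{0,1\}$, draw the $\theta_B$ independently from $\nu_i$. Let $F_i$ be the mean of $F(\theta)$ under hypothesis $i$. Then
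$$
\delta:=|F_1-F_0|\ge c\,\eta^2h/k,\qquad\operatorname{Var}_iF(\theta)\le C\eta^4h^{D+2}.
$$
Choose $\eta=c_1/k$, with $c_1$ so small that the term $O(\eta^3h)$ in (15) is at most $\delta/10$. Then $\delta\ge ch/k^3$. Both $h^{3/2}$ and the standard deviation of $F(\theta)$ are $o(\delta)$. By Chebyshev's inequality, for large $n$,
$$
\mathbb P_i\big(|\Psi(T^*)-F_i|\le\delta/4\big)\ge0.9,\qquad i=0,1. \tag{16}
$$

Now consider the $n$ observations whose law depends on $\theta$. Their block labels are i.i.d. uniform, whatever $\theta$ is. Given the labels, the likelihood is a product over blocks of polynomials in $\theta_B$. The degree of each polynomial is at most the number of observations in its block. If no block holds more than $k$ observations, the two conditional laws of the data therefore coincide. Since $m\ge n$, the total variation distance between the two laws of the data is at most
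$$
m\binom n{k+1}m^{-(k+1)}\le\frac n{(k+1)!}\longrightarrow0 .
$$

Given an estimator $\hat T$, consider the test that selects the $F_i$ nearest to $\Psi(\hat T)$. For large $n$, it errs with probability at least $0.45$ under one of the two hypotheses. By (16), under that hypothesis
$$
|\Psi(\hat T)-\Psi(T^*)|\ge\delta/4
$$
with probability at least $0.35$. By (14), the Bayes risk is at least
$$
c\delta\ge c\,n^{-1/D}(\log n)^{-3}.
$$
The other distribution does not depend on $\theta$, so knowing it does not help.

Finally, to obtain targets with densities, convolve each $q$ with the uniform law on a ball of radius $\epsilon<1/2$. The result is supported in $\mathcal Y$, and the total variation distance between the laws of the data does not increase. As $\epsilon\to0$, the OT maps converge in $p$-probability (Villani, 2009, Corollary 5.23), and hence in $L^2(p)$ because they are bounded. Only finitely many pairs $(p,q)$ occur, so for small $\epsilon$ the same lower bound holds with a smaller constant. ∎
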